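# The Speed of Search with a Scale-Free Choice Oracle: A Phase Transition at γ = d

Claude

*Autonomous unpublished manuscript*

**Abstract.** In interactive search, a system displays $k$ items and the user picks the one that looks closest to her target. A scale-free oracle picks each item with probability proportional to its distance from the target to the power $-\gamma$; for $k=2$ this is the $\gamma$-CKL model. In $\mathbb R^d$, the error is known to decay exponentially in the number of queries under a suitable algorithm. We show that the best possible exponent has a phase transition at $\gamma=d$. As $k\to\infty$, it is asymptotic to $(\log k)/d$ if $\gamma>d$, and to exactly half of this if $\gamma=d$. If $\gamma<d$ it is bounded, however many items are displayed and however they are chosen. We find the exact profile of the transition and the exact limit of the exponent in high dimension. For fixed $\gamma$ and large $d$, pairs are asymptotically as good as displays of unlimited size. On an $n$-point grid with $\gamma<d$, even displays of $n^{0.99}$ items need $\Omega(\log n)$ rounds. For $\gamma<1$, this answers a question of Lim and Auer in the negative.

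## 1 Introduction

A user who cannot describe an item can often say which of several examples resembles it most. Interactive search turns a sequence of such choices into an estimate of the item. Its designer must decide what to display, and how many items to display at once.

The answers depend on how the user errs. Chumbalov, Klein, Maystre and Grossglauser [1] argue that errors depend only on ratios of distances. Their $\gamma$-CKL oracle generalizes the CKL model of [2], and they prove that comparisons of pairs then locate a target in $\mathbb R^d$ exponentially fast. They do not identify the best rate. Their user study displays four items per query, and one might hope that $k$ items give a speedup of order $\log k$, as they do without noise.

We show that this hope is justified exactly when $\gamma\ge d$. Below this threshold, every algorithm obeys a speed limit that does not depend on $k$. All the parameter settings selected in the experiments with human data in [1] lie below the threshold.

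The usual method of bounding the information in one answer cannot prove such a limit. If the belief is concentrated near $k$ well-separated points, displaying them yields almost $\log k$ nats, for any $\gamma$. One has to show that such beliefs are expensive to create. We do so with a potential that counts the length scales at which the belief is rough.

**Related work.** The closest work is by Lim and Auer [3], who study the same $k$-ary oracle, building on [4]. They search $n$ items with $O((14d)^d\log n)$ pairs. For exponentially spaced points on a line, they prove a lower bound of order $\log(n/2k)/\log\log k$. They ask whether $O(\log n/\log\log k)$ queries always suffice on a line. We know of no earlier bound on the rate of this oracle that is uniform in $k$. Other oracles are studied in [5–7], and [8] considers display size in a different high-dimensional model. The competition between $r^{-\gamma}$ and the volume $r^d$ also underlies Kleinberg's threshold for small-world routing [9], where the target is known.

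We borrow several techniques:

- The backtracking follows [10] and [1].
- Algorithm 1 is a step-size adaptive search in the spirit of [11].
- Lemma 7 uses random spherical codes [12] and a random-energy computation [13].
- Giving every scale equal weight in a potential recalls the lower bound for quantum ordered search [14].
- Inequality (B.3) is of Pólya–Knopp type [15], and the truncation before it resembles that of [16].
- Lemma 11 uses the supersolution method for multipolar Hardy inequalities [17, 18].

Section 2 states the model and the main theorems. Section 3 gives the algorithms, and Section 4 the matching limits. Section 5 applies the results to fitted oracles and finite databases. Full proofs are in the Appendix.

## 2 Model

The target $x$ lies in $\Omega=[-\frac12,\frac12]^d$. A query is a list $(y_i)$ of at most $k$ points of $\mathbb R^d$, with repetitions allowed. Independently of the past, the oracle answers $i$ with probability

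$$p_i(x)=\frac{f_i(x)}{U(x)},\qquad f_i(x)=|x-y_i|^{-\gamma},\qquad U=\sum_j f_j. \tag{1}$$

If $x$ itself is displayed, it is chosen. This is the extension of $\gamma$-CKL given by Luce's choice rule. It is invariant under translations and dilations.

A rate $R$ is *achievable* if, for each $m$, some adaptive randomized algorithm with $m$ queries outputs an estimate $\hat x_m$, and

$$\sup_{x\in\Omega}\mathbf P\big[|\hat x_m-x|>e^{-Rm}\big]\to0\qquad(m\to\infty).$$

Let $R_k(d,\gamma)$ be the supremum of the achievable rates. Define $R_\infty$ in the same way, allowing queries of any finite size, which may depend on $m$ and on the history. Logarithms are natural, and we write

$$L=\frac{\log k}{d},\qquad \delta=d-\gamma.$$

For each random seed there are at most $k^m$ possible outputs. Comparing volumes gives the counting bound $R_k\le L$.

**Theorem 1 (phase transition).** *Fix $d\ge1$.*

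*(a) If $\gamma<d$, then $R_\infty(d,\gamma)<\infty$. Moreover, $(d-\gamma)R_\infty(d,\gamma)\to1$ as $\gamma\uparrow d$.*

*(b) Let $k\to\infty$. Let $\gamma=\gamma_k$ stay in a compact subset of $(0,\infty)$, with $(d-\gamma)L\to t\in[-\infty,\infty]$. Then*

$$\frac{R_k(d,\gamma)}{L}\;\longrightarrow\;\Phi(t):=\frac1t-\frac1{e^t-1},$$

*where $\Phi(-\infty)=1$, $\Phi(0)=\frac12$ and $\Phi(\infty)=0$.*

To interpret $\Phi$, display a uniform grid of $k$ items. For $0\le s\le L$, the items at distance about $e^{-s}$ from the target have total weight proportional to $e^{-\delta s}$. Put

$$Z(s)=\int_0^se^{-\delta v}\,dv,\qquad \mu(s)=\frac1{Z(s)}\int_0^sve^{-\delta v}\,dv .$$

The value of $s$ for the chosen item has mean about $\mu(L)=L\Phi(\delta L)$. The theorem says that this progress can be sustained at every query, and that no adaptive design does better.

In high dimension the speed limit is explicit. Define

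$$\Lambda(d,\gamma)=\frac12\log\Big(1+\frac{\gamma^2}{4d(d-\gamma)}\Big)\quad\text{for }\gamma<d,$$

and $\Lambda(d,\gamma)=\infty$ otherwise.

**Theorem 2 (high dimension).**

*(a) If $\gamma<d$, then $\sup_kR_k\ge\Lambda(d,\gamma)$. If $\gamma<d-2$, then $R_\infty\le\Lambda(d-2,\gamma)$.*

*(b) If $d\to\infty$, $\gamma/d\to c\in(0,\infty)$ and $L\to\ell\in(0,\infty)$, then $R_k\to\min\{\ell,\Lambda(1,c)\}$.*

*(c) If $\gamma$ is fixed and $d\to\infty$, then $R_2\sim R_\infty\sim\gamma^2/(8d^2)$.*

Part (b) covers the linear scaling of $\gamma$ with $d$ proposed in [1]. Part (c) covers the original CKL oracle, $\gamma=2$.

## 3 Adaptive Algorithms with Optimal Exponential Convergence

### 3.1 A Random Walk on Regions

Our first algorithm remembers only a center $z$ and a radius $r$. Let

$$\xi(w)=\Big(\frac{2w}{1+|w|^2},\ \frac{|w|^2-1}{1+|w|^2}\Big)$$

be the stereographic map from $\mathbb R^d$ into the unit sphere of $\mathbb R^d\times\mathbb R$.

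A *rule* consists of a random query and a vector $\zeta=(\zeta_1,\zeta_2)\in\mathbb R^d\times\mathbb R$, with $|\zeta|\le1$, computed from the query and its answer. The rule has *bias* $\rho\in(0,1)$ if $\mathbf E\langle\zeta,\xi(w)\rangle\ge\rho$ for every target $w\in\mathbb R^d$.

> **Algorithm 1.** Start with $(z,r)=(0,1)$ and repeat:
> 1. Draw $(y_i)$ from the rule, ask $(z+ry_i)$, and compute $\zeta$.
> 2. Replace $(z,r)$ by $\Big(z+\dfrac{r\rho\,\zeta_1}{1-\rho\zeta_2},\ \dfrac{r\sqrt{1-\rho^2|\zeta|^2}}{1-\rho\zeta_2}\Big)$.

This is a random walk in the hyperbolic upper half-space. One formula moves the region, zooms in and zooms out.

**Lemma 3.** *With a rule of bias $\rho$ and at most $k$ items, the center after $m$ queries satisfies*
$$\mathbf E|z_m-x|\le\tfrac12(1+|x|^2)(1-\rho^2)^{m/2}.$$
*Hence $R_k\ge-\frac12\log(1-\rho^2)$.*

**Lemma 4.** *(a) If $\gamma<d$, every bias $\rho<\gamma/(2d-\gamma)$ is attained for some finite $k$. (b) If $\gamma$ is fixed and $d\to\infty$, pairs attain bias $(1-o(1))\gamma/(2d)$.*

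*Proof sketch.* For (a), draw the items from the density proportional to $(1+|y|^2)^{\gamma/2-d}$. As $k\to\infty$, the chosen item becomes rotationally symmetric about the target on the sphere, wherever the target is. For (b), mix antipodal pairs with rare queries that check the radius. ∎

### 3.2 Stages and Backtracking

An *$(N,T,\eta)$-stage* is a procedure that asks $N$ queries of size at most $k$. For every target in the unit ball, it must output a point within $e^{-T}$ of the target with probability at least $1-\eta$.

**Lemma 5.** *Let $c_0\le\gamma/d\le1/c_0$, $k\ge2$ and $0<\eta<\frac14$. There are $K=K(c_0)$ and $N_0=N_0(c_0,\eta)$ such that any $(N,T,\eta)$-stage with $T\ge\log 2K$ gives*
$$R_k\ge(1-4\eta)\,\frac{T-\log K}{N+N_0}.$$

We apply this to two kinds of stage.

**Lemma 6.** *In the setting of Theorem 1(b), $\liminf R_k/L\ge\Phi(t)$.*

*Proof sketch.* After a choice, we do not know how close the chosen item is to the target. We therefore surround it with items at all scales, in nearly equal numbers. This has a negligible effect on $\log k$. ∎

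**Lemma 7.** *In the setting of Theorem 2(b), if $\ell<\Lambda(1,c)$, then $\liminf R_k\ge\ell$.*

*Proof sketch.* Display random points on a sphere passing close to the target. The condition on $\ell$ ensures that the nearest items outweigh all the others. ∎

## 4 A Speed Limit for All Algorithms

### 4.1 Counting Scales

Let $W$ be a standard Gaussian vector in $\mathbb R^d$. Define the local geometric mean

$$\mathsf G_rq(z)=\exp\mathbf E\log q(z+rW).$$

We use it only for functions whose logarithm is integrable against every Gaussian. It is multiplicative, and Jensen's inequality gives $\mathsf G_rq(z)\le\mathbf Eq(z+rW)$. For a density $q$, the deficit $1-\int\mathsf G_rq$ measures roughness at scale $r$.

For a query, put $a_r=1-\sum_i\mathsf G_rp_i\ge0$. Define the *gain* of the query as

$$\sup_{q:\ \int q=1}\ \int_0^\infty\!\!\int_{\mathbb R^d}\mathsf G_rq(z)\,a_r(z)\,dz\,\frac{dr}r .$$

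**Lemma 8.** *Let $x\sim\mathcal N(0,\sigma^2I)$ and $0<\eta\le\alpha\le1$. Suppose an algorithm asks $m$ queries of gain at most $g$. Suppose it outputs at most $M$ points, one of which is within $\varepsilon$ of $x$ with probability at least $\alpha$. Then, for some $K=K(d,\sigma,\eta)$,*
$$mg\ge(\alpha-\eta)\log\frac1{K^2M^{1/d}\varepsilon}.$$
*In particular, such queries cannot achieve a rate above $g$.*

**Lemma 9.** *If $0<\gamma_0\le\gamma<d$, every query, of any size, has gain at most $1/\delta+C(d,\gamma_0)$.*

*Proof sketch.* Multiplicativity lets us move the normalizer $U$ from the oracle to the belief. What remains is bounded by a sum with one term per item, and the term of item $i$ is at most a constant times $\int qp_i$. These integrals sum to one. ∎

**Lemma 10.** *Fix $d$, and let $k\to\infty$ with $\delta L$ bounded. Every query of size at most $k$ has gain at most $\mu(L)+o(L)$, uniformly over queries.*

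### 4.2 Fisher Information

**Lemma 11.** *Let $\gamma<d-2$. There is a prior on $\Omega$ under which every algorithm with $m$ queries, of any sizes, satisfies*
$$\mathbf E|\hat x_m-x|^{-2}\le C(d)\,e^{2m\Lambda(d-2,\gamma)}.$$

**Proof of Theorem 1.** Lemmas 8 and 9 give $R_\infty\le1/\delta+C$ for $\gamma_0\le\gamma<d$. This proves the upper bounds in (a), and in (b) for $t=\infty$. For finite $t$ use Lemmas 8 and 10, and for $t=-\infty$ use the counting bound. Lemma 6 gives the lower bound in (b).

For the lower bound in (a), fix $t>0$ and let $\delta\downarrow0$, choosing $k$ so that $\delta L\to t$. Then $\liminf\delta R_\infty\ge t\Phi(t)$, which tends to $1$ as $t\to\infty$. ∎

**Proof of Theorem 2.** For $\rho=\gamma/(2d-\gamma)$ we have $-\frac12\log(1-\rho^2)=\Lambda(d,\gamma)$. Thus (a) follows from Lemmas 3, 4(a) and 11, with Markov's inequality. The upper bounds in (b) and (c) follow from (a) and the counting bound. The lower bound in (b) follows from Lemma 7 and monotonicity in $k$. The lower bound in (c) follows from Lemmas 3 and 4(b). ∎

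## 5 Evaluation of the Bounds

### 5.1 Fitted Oracles

The table evaluates Theorem 2(a) at the best-fitting parameters reported in [1]. It brackets $(\log2)/R_\infty$, the optimal number of queries per halving of the error in continuous search with unlimited displays.

| Dataset | $d$ | $\gamma$ | Queries per halving |
|---|---|---|---|
| Musical Artists | 80 | 5 | 1263 to 1332 |
| Food | 90 | 25 | 49 to 53 |
| Movie Actors | 90 | 20 | 83 to 89 |

### 5.2 Finite Databases

In the setting of [3], the target is uniform over a database. Only database items are displayed, and the search ends when the target appears.

**Corollary 12.** *Fix $d\ge1$, $\gamma<d$ and $\epsilon>0$. On a cubic grid of $n$ points in $\mathbb R^d$, every algorithm with $k\le n^{1-\epsilon}$ needs $\Omega(\log n)$ queries in expectation.*

Taking $d=1$ and $k=\lfloor\sqrt n\rfloor$ shows that the bound $O(\log n/\log\log k)$ asked for in [3] fails for every $\gamma<1$.

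## 6 Conclusion

The value of a large display is governed by the sign of $\gamma-d$. For $\gamma>d$, a noisy scale-free user is asymptotically as useful as a perfect one. At $\gamma=d$, half of the speed is lost. For $\gamma<d$, the speed is capped independently of the display size.

Our matching bounds are asymptotic in $k$, in $d$, or in $d-\gamma$. We do not determine $R_k$ exactly at fixed finite parameters, and we do not settle the question of Lim and Auer for $\gamma\ge1$.

## Appendix A. Full Proofs for the Algorithms

Throughout the appendices, $\omega$ is the surface area of the unit sphere in $\mathbb R^d$.

### Proof of Lemma 3

Let $w=(x-z)/r$ and $V(z,r)=r(1+|w|^2)\ge2|x-z|$. Write $\rho\zeta=(v,h)$. Completing the square gives

$$(1+|w|^2)\big(1-\rho\langle\zeta,\xi(w)\rangle\big)=(1-h)\Big(\Big|w-\frac v{1-h}\Big|^2+\frac{1-|v|^2-h^2}{(1-h)^2}\Big).$$

The updated state therefore satisfies

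$$V(z',r')=V(z,r)\,\frac{1-\rho\langle\zeta,\xi(w)\rangle}{\sqrt{1-\rho^2|\zeta|^2}}.$$

By the invariance of (1), the answer has the same law as the answer to $(y_i)$ with target $w$. So the numerator, which is positive, has conditional mean at most $1-\rho^2$. The denominator is at least $\sqrt{1-\rho^2}$. Hence $\mathbf EV$ contracts by a factor $\sqrt{1-\rho^2}$ per query. Markov's inequality gives the rate. ∎

### Proof of Lemma 4

**(a)** Draw the $y_i$ independently from the density proportional to $(1+|y|^2)^{\gamma/2-d}$, which is integrable because $\gamma<d$. Let $\zeta=\xi(y_i)$ for the chosen $i$.

For $e$ on the unit sphere of $\mathbb R^{d+1}$, let $P_e$ be the probability measure on that sphere with density proportional to $|\cdot-e|^{-\gamma}$. Write $o=(0,1)$ and $e=\xi(w)$. The uniform measure on the sphere pulls back to a multiple of $(1+|y|^2)^{-d}dy$, and

$$|\xi(y)-e|^2=\frac{4|y-w|^2}{(1+|y|^2)(1+|w|^2)},\qquad|\xi(y)-o|^2=\frac4{1+|y|^2}.$$

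Thus $\xi(y_i)$ has law $P_o$, and the oracle's weights are proportional to

$$H_i=\frac{|\xi(y_i)-o|^\gamma}{|\xi(y_i)-e|^\gamma}=\frac{dP_e}{dP_o}(\xi(y_i)).$$

These weights are uniformly integrable over all $w$, because

$$\mathbf E[H_i;H_i>A]\le P_e\big(|\cdot-e|<2A^{-1/\gamma}\big),$$

and the right side is independent of $e$ and tends to $0$ as $A\to\infty$. The weak law of large numbers therefore holds uniformly in $w$. Since the ratio below is bounded by $1$ in absolute value,

$$\mathbf E\langle\zeta,e\rangle=\mathbf E\,\frac{\sum_iH_i\langle\xi(y_i),e\rangle}{\sum_iH_i}\longrightarrow\int\langle\cdot,e\rangle\,dP_e\qquad\text{uniformly in }w.$$

The variable $|\cdot-e|^2/4=(1-\langle\cdot,e\rangle)/2$ is $\mathrm{Beta}(\frac d2,\frac d2)$ under the uniform measure. Under $P_e$ it is therefore $\mathrm{Beta}(\frac{d-\gamma}2,\frac d2)$. The limit equals $1-2\frac{d-\gamma}{2d-\gamma}=\frac\gamma{2d-\gamma}$.

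**(b)** Write $\xi(w)=(\xi_1,\xi_2)$. Let $u$ be a uniform unit vector in $\mathbb R^d$, and put $a=\langle\xi_1,u\rangle$. Then

$$|w\mp u|^2=(1+|w|^2)(1\mp a),\qquad \mathbf Ea^2=\frac{1-\xi_2^2}d,\qquad \mathbf Ea^4\le\frac3{d^2}.$$

A *direction query* is $(u,-u)$, with $\zeta=(\pm u,0)$ according to the choice. It has

$$\mathbf E\langle\zeta,\xi(w)\rangle=\mathbf E\big[a\tanh(\tfrac\gamma2\operatorname{artanh}a)\big]\ge\max\Big\{0,\ \frac{\gamma(1-\xi_2^2)}{2d}-\frac{\gamma^3}{8d^2}\Big\}.$$

A *radius query* is $(0,u)$, with $\zeta=(0,1)$ if $u$ is chosen and $\zeta=(0,-2^{-\gamma/2})$ otherwise. The odds of choosing $u$ are

$$O(\xi_2,a)=\Big(\frac{1+\xi_2}{2(1-a)}\Big)^{\gamma/2}.$$

As $d\to\infty$ we have $a\to0$ in probability. So, uniformly in $w$,

$$\mathbf E\zeta_2\to h(\xi_2):=\frac{O(\xi_2,0)-2^{-\gamma/2}}{1+O(\xi_2,0)}.$$

The function $h$ is strictly increasing, and $h(0)=0$.

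Fix $\epsilon>0$, and choose $c_1>0$ with $\xi_2h(\xi_2)\ge2c_1$ whenever $|\xi_2|\ge\epsilon$. Ask a radius query with probability $\gamma/(c_1d)$, and a direction query otherwise. If $|\xi_2|\ge\epsilon$, the mean of $\langle\zeta,\xi(w)\rangle$ is at least $\gamma/d$ for large $d$. If $|\xi_2|<\epsilon$, it is at least $(1-\epsilon^2-o(1))\gamma/(2d)$. Let $\epsilon\downarrow0$. ∎

### Proof of Lemma 5

*A test.* Ask $(0,hu)$, where $u$ is a uniform unit vector and $h=A/\sqrt d$. The log-odds of the answer $0$ are

$$\frac\gamma2\log\Big(1+\frac{h^2-2h\langle x,u\rangle}{|x|^2}\Big).$$

Suppose $|x|\le1$. By Chebyshev's inequality, $\langle x,u\rangle\le h/4$ with probability at least $1-16/A^2$. On this event the log-odds are at least

$$\frac\gamma2\log\Big(1+\frac{A^2}{2d}\Big)\ge\frac{c_0}2\log\Big(1+\frac{A^2}2\Big).$$

For large $A=A(c_0)$, the answer $0$ thus has probability at least $0.9$.

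Suppose instead that $|x|\ge K$. The logistic function is $\frac14$-Lipschitz, so the answer $0$ has probability at most

$$\frac12+\frac1{8c_0}\Big(\frac{A^2}{K^2}+\frac{2A}K\Big)\le0.6$$

for large $K=K(c_0)$. Hence $N_0(c_0,\eta)$ repetitions distinguish the two cases with error at most $\eta$.

Call a ball $B(z,r)$ *green* if $|x-z|\le r/K$. After rescaling, the test accepts a green ball, and rejects a ball that misses $x$, each with probability at least $1-\eta$.

*The algorithm.* Keep a stack of balls. The bottom ball has radius $r_0$, is green for every $x\in\Omega$, and is always accepted. In each round, test the top ball $B(z,r)$.

- If it is rejected, pop it.
- Otherwise run the stage on it and project the output onto the ball, obtaining $z'$. Push $B(z',Ke^{-T}r)$.

Let $\Psi$ be the number of green balls above the bottom, minus the number of non-green ones. Each round changes $\Psi$ by $\pm1$. The change is $+1$ with conditional probability at least $1-2\eta$, by the following three cases.

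- If the top ball is green, it suffices that the test accepts and the stage succeeds.
- If it misses $x$, it suffices that the test rejects.
- Otherwise, either a rejection or a successful stage suffices.

By Azuma's inequality, after $s$ rounds $\Psi\ge(1-4\eta-o(1))s$ with probability $1-o(1)$, uniformly in $x$. The stack then contains a green ball at some height $j\ge\Psi$. Each center lies in the ball below it, and the radii at least halve at each level. So the top center is within $3r_0(Ke^{-T})^j$ of $x$. Each round uses at most $N+N_0$ queries, which gives the stated rate. ∎

### Proof of Lemma 6

We may assume $t<\infty$, so that $\liminf\gamma\ge d$. Fix $N\ge4$, and put $\kappa=N^{-2}$ and $\beta=1-3/N$. Let $S$ have density proportional to $e^{-ts}$ on $[0,\beta]$, with $S=\beta$ if $t=-\infty$.

One step from a center $z$ displays $z+Y_1,\dots,z+Y_k$, where the $Y_i$ are independent with density $c_\kappa|y|^{\kappa-d}$ on $|y|\le2$. The chosen item is the new center $z'$.

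Suppose $\varrho=|x-z|\in[e^{-2NL},1]$, and define $X$ by $|x-z'|=\varrho e^{-XL}$. The estimates below hold as $k\to\infty$, uniformly in such $\varrho$. Put

$$D_i=\frac{|z+Y_i-x|}\varrho,\qquad\Sigma_s=\sum_iD_i^{-\gamma}\,\mathbf 1[D_i>e^{-sL}].$$

For fixed $s>0$ and a unit vector $e$,

$$\mathbf E\Sigma_s=kc_\kappa\varrho^\kappa\int_{|y-e|>e^{-sL},\ |y|\le2/\varrho}|y|^{\kappa-d}|y-e|^{-\gamma}dy=(1+o(1))\,kc_\kappa\varrho^\kappa\omega Z(sL).$$

To see the last equality, split the integral at $|y-e|=\epsilon$. The outer part is $O_\epsilon(1)$, since $0<\kappa<\liminf\gamma$. The inner part is $(1+O(\epsilon))\,\omega\,(Z(sL)-O_\epsilon(1))$. Finally, $Z(sL)\to\infty$.

Each term of $\Sigma_\beta$ is at most $e^{\gamma\beta L}$. Also, $Z(\beta L)$ is at least a constant times $e^{-\delta\beta L}$. Therefore

$$\frac{\operatorname{Var}\Sigma_\beta}{(\mathbf E\Sigma_\beta)^2}\le\frac{e^{\gamma\beta L}}{\mathbf E\Sigma_\beta}=O\big(e^{(d\beta-d+2N\kappa)L}\big)=o(1).$$

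Given the display, the event $X<s$ has probability at most $\Sigma_s/\Sigma_\beta$. So for fixed $s\in(0,\beta)$,

$$\mathbf P[X<s]\le\frac{Z(sL)}{Z(\beta L)}+o(1)=\mathbf P[S<s]+o(1).$$

Moreover, $\mathbf P[X>2]\le k\,\mathbf P[D_1<e^{-2L}]=O(1/k)$. It follows that $X\in[0,2]$ with probability $1-o(1)$, and that $\mathbf E\min(X_+,1)\ge\mathbf ES-o(1)$.

To build a stage, rescale the given ball to radius $1/3$, start at distance $2/3$ from its center, and take $N$ steps. With probability $1-o(1)$, every step has $X\in[0,2]$, so the assumption on $\varrho$ holds throughout. Apply Azuma's inequality to the variables $\min(X_+,1)$, setting them to $1$ after any failure of that assumption. For fixed $\eta$, large $N$, and then large $k$, we obtain an $(N,T,\eta)$-stage with

$$T=NL(\mathbf ES-\eta)-\log3.$$

Lemma 5 gives $\liminf R_k/L\ge(1-4\eta)(\mathbf ES-\eta)\,N/(N+N_0)$. Let $N\to\infty$, so that $\mathbf ES\to\Phi(t)$, and then let $\eta\downarrow0$. ∎

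### Proof of Lemma 7

Let $\rho=\sqrt{1-e^{-2\ell}}$. The assumption $\ell<\Lambda(1,c)$ gives $c(1+\rho)>2\rho$.

One step from $(z,r)$ displays $z+ru_i$ for $k$ independent uniform unit vectors $u_i$. If $i$ is chosen, the new state is $(z+\rho ru_i,\ e^{-\ell}r)$.

Let $s=|x-z|/r$, and let $a_i$ be the cosine of the angle between $u_i$ and $x-z$. Its density is $e^{o(d)}(1-a^2)^{(d-3)/2}$, so $\max_ia_i\to\rho$ in probability. Item $i$ has weight $e^{dg_s(a_i)}$, where we define

$$g_s(a)=-\frac\gamma{2d}\log(1+s^2-2sa),\qquad F_s(a)=g_s(a)+\frac12\log(1-a^2).$$

On $[0,\rho]$ we have, uniformly,

$$F_1'(a)\to\frac{c(1+a)-2a}{2(1-a^2)}>0.$$

So there is $c_1>0$ such that $F_s'\ge c_1$ on $[0,\rho]$, for all large $d$ and all $s$ in a fixed neighborhood of $1$.

Fix $\epsilon\in(0,\rho)$. The items with $a_i<\rho-\epsilon$ have expected total weight at most $e^{d(\ell+F_s(\rho-\epsilon)+o(1))}$; for negative $a_i$, use $g_s(a_i)\le g_s(0)$. The item with the largest cosine has weight $e^{d(\ell+F_s(\rho)+o(1))}$ with probability $1-o(1)$, and this is exponentially larger. Hence the chosen cosine tends to $\rho$ in probability, uniformly for these $s$. The next value of $s$ satisfies, in probability,

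$$s'^2=\frac{s^2-2\rho^2s+\rho^2}{1-\rho^2}+o(1)=s^2+\frac{\rho^2}{1-\rho^2}(s-1)^2+o(1).$$

For a target in the unit ball, start with $|z|=r=N^2$, so that $|s-1|\le N^{-2}$. While $|s-1|\le2N^{-2}$, each step changes $s$ by $O(N^{-4})+o(1)$. For large fixed $N$, this bound therefore persists for $N$ steps with probability $1-o(1)$. For every $\eta>0$ and large $d$, we obtain an $(N,\ N\ell-\log(2N^2),\ \eta)$-stage. Apply Lemma 5, and let $d\to\infty$, $N\to\infty$ and $\eta\downarrow0$, in that order. ∎

## Appendix B. Full Proofs for the Speed Limits

### Proof of Lemma 8

First fix the random seed. For a transcript $\tau$, let $q_\tau(x)$ be the prior density times the probability of $\tau$ given $x$. Put

$$A_j(r)=\sum_{|\tau|=j}\int\mathsf G_rq_\tau.$$

A direct computation gives $A_0(r)=e^{-dr^2/(2\sigma^2)}$.

Appending the answer $i$ replaces $q_\tau$ by $q_\tau p_i$. By multiplicativity,

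$$A_j(r)-A_{j+1}(r)=\sum_{|\tau|=j}\int\mathsf G_rq_\tau\cdot a_r\ge0,$$

where $a_r$ belongs to the query asked after $\tau$. Since $\sum_{|\tau|=j}\int q_\tau=1$, we obtain

$$\int_0^\infty\big(A_0(r)-A_m(r)\big)\frac{dr}r\le mg .$$

Let $\theta=\eta/3$. For a final transcript, let $w_\tau$ equal $\theta$ within distance $\varepsilon$ of the output points, and $1$ elsewhere. The point $z+rW$ falls in the former set with probability at most $M(\varepsilon/r)^d$. Thus $\mathsf G_rw_\tau\ge\theta^{M(\varepsilon/r)^d}$, and

$$\int\mathsf G_rq_\tau=\int\frac{\mathsf G_r(q_\tau w_\tau)}{\mathsf G_rw_\tau}\le\theta^{-M(\varepsilon/r)^d}\int q_\tau w_\tau.$$

Summing over $\tau$ and averaging over the seed gives

$$\mathbf EA_m(r)\le\theta^{-M(\varepsilon/r)^d}(1-\alpha+\theta).$$

For large $K$, it follows that $A_0(r)-\mathbf EA_m(r)\ge\alpha-\eta$ whenever $KM^{1/d}\varepsilon\le r\le1/K$. Integrating over this range proves the inequality.

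For the last claim, choose $\sigma$ so that the prior gives $\Omega$ mass at least $1-\eta$. If $R$ is achievable, then for large $m$ we may take $M=1$, $\varepsilon=e^{-Rm}$ and $\alpha=1-2\eta$. Thus $(1-3\eta)R\le g$. Let $\eta\downarrow0$. ∎

### Estimates for a Single Query

Assume $\gamma_0\le\gamma\le d+\frac12$. Constants $C$ depend only on $d$ and $\gamma_0$. Let $\varphi_s$ be the density of $\mathcal N(0,sI)$, and let $\varphi=\varphi_1$. Put

$$b(u)=(1+|u|)^{-\gamma-1},\qquad u_i=\frac{z-y_i}r.$$

Define $\lambda=\lambda(z,r)$ by $\mathsf G_rU(z)=r^{-\gamma}e^{\gamma\lambda}$.

*Truncation.* Let $\chi(s)=s$ for $s\le1$ and $\chi(s)=1+\log s$ for $s\ge1$. This function is concave and vanishes at $0$, so it is subadditive. It satisfies $1+\log s\le\chi(s)\le s$. Define

$$F_\lambda(v)=e^{\gamma\lambda}\chi\big(e^{-\gamma\lambda}|v|^{-\gamma}\big)\le|v|^{-\gamma},\qquad I(\lambda)=\int_{|v|<1}F_\lambda(v)\,dv.$$

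If $\delta>0$, then $I(\lambda)\le\omega/\delta$. In general $F_\lambda$ is nondecreasing in $\lambda$, and splitting the integral at $|v|=e^{-\lambda_+}$ gives

$$I(\lambda)\le\omega Z(\lambda_+)+Ce^{-\delta\lambda_+}.$$

*A pointwise bound.* The variable $\log\big(U(z+rW)/\mathsf G_rU(z)\big)$ has mean zero. Hence

$$1\le\mathbf E\chi\Big(\frac{U(z+rW)}{\mathsf G_rU(z)}\Big)\le e^{-\gamma\lambda}\sum_i\mathbf EF_\lambda(u_i+W).$$

We split $\mathbf EF_\lambda(u+W)$ into two parts.

- The event $|u+W|\ge1$ contributes at most $(|u|^2+d)^{-\gamma/2}+Cb(u)$. This is clear for $|u|\le2$. For $|u|>2$, use $|u+W|^{-\gamma}\le|u|^{-\gamma}(1+C|W|/|u|)$ when $|W|\le|u|/2$, together with $\mathbf P[|W|>|u|/2]\le Cb(u)$.
- The event $|u+W|<1$ contributes at most $I(\lambda)\varphi(u)+Cb(u)$. Indeed, $|\varphi(v-u)-\varphi(u)|\le C|v|b(u)$ for $|v|<1$, and $\int_{|v|<1}|v|^{1-\gamma}dv\le C$.

Therefore

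$$e^{\gamma\lambda}\le\sum_i\Big[(|u_i|^2+d)^{-\gamma/2}+I(\lambda)\varphi(u_i)+Cb(u_i)\Big]. \tag{B.1}$$

By Jensen's inequality, $\mathsf G_rf_i(z)\ge(|z-y_i|^2+dr^2)^{-\gamma/2}$. Equivalently, $\mathsf G_rp_i(z)\ge e^{-\gamma\lambda}(|u_i|^2+d)^{-\gamma/2}$. Combine this with (B.1) to bound $a_r$, and write $\psi=q/U$. We get

$$\mathsf G_rq\cdot a_r\le r^{-\gamma}\,\mathsf G_r\psi\,\sum_i\big[I(\lambda)\varphi(u_i)+Cb(u_i)\big]. \tag{B.2}$$

*Summing over scales.* For a radial function $h\ge0$, we claim that

$$\sum_i\int_0^\infty\!\!\int r^{-\gamma}\,\mathsf G_r\psi(z)\,h(u_i)\,dz\,\frac{dr}r\le\kappa(h)\int q, \tag{B.3}$$

where $\kappa(h)=\int_0^\infty s^{\gamma-1}(h*\varphi)(se)\,ds$ for any unit vector $e$.

Indeed, $\mathsf G_r\psi\le\varphi_{r^2}*\psi$. So the $i$-th term is at most

$$\int\psi(x)\int_0^\infty r^{-\gamma}(h*\varphi)\Big(\frac{x-y_i}r\Big)\frac{dr}r\,dx=\kappa(h)\int\psi f_i.$$

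Since $\sum_i\psi f_i=q$, the claim follows. Finally, $b*\varphi\le Cb$ and $\varphi*\varphi=\varphi_2$, so

$$\kappa(b)\le C,\qquad\kappa(\omega\varphi)=\mathbf E|\sqrt2W|^{-\delta}\le1+C|\delta|.$$

### Proof of Lemma 9

Insert $I(\lambda)\le\omega/\delta$ into (B.2), and apply (B.3). The gain is at most $(1+C\delta)/\delta+C$. ∎

### Proof of Lemma 10

Constants may now also depend on the bound on $|\delta|L$. All error terms are uniform in the query and in $q$. Put $T=L^{3/4}$.

*Step 1: $\log U$ oscillates little.* If $\lambda\ge0$, then (B.1) gives $e^{\gamma\lambda}\le Ck(1+\lambda)e^{|\delta|\lambda}$. Hence, for all $(z,r)$,

$$\lambda\le L+C\log L,\qquad I(\lambda)\le\omega Z(\lambda_+)+C\le CL.$$

Use (B.1) again, together with $|u_i+W|\le(1+|u_i|)(1+|W|)$. This gives

$$\mathsf G_rU(z)\le CL\,r^{-\gamma}\sum_i(1+|u_i|)^{-\gamma}\le CL\,(1+|W|)^\gamma\,U(z+rW).$$

Let $v=\gamma^{-1}\log U$ and $\bar v(z,r)=\mathbf Ev(z+rW)=\lambda-\log r$. Then

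$$\mathbf E|v(z+rW)-\bar v|=2\,\mathbf E\big(\bar v-v(z+rW)\big)_+\le C\log L.$$

*Step 2: localization.* Let $\pi(s)=e^{-|s|/\sqrt L}/(2\sqrt L)$ and $q_\theta=q\cdot\pi(v-\theta)$, so that $\int q_\theta\,d\theta=q$. Step 1 gives

$$\mathsf G_rq_\theta\ge(1-o(1))\,\pi(\bar v-\theta)\,\mathsf G_rq.$$

The density $\pi$ has mass $1-o(1)$ on $[-T,T]$. Therefore

$$\mathsf G_rq\le(1+o(1))\int\mathsf G_rq_\theta\,\mathbf 1[|\bar v-\theta|\le T]\,d\theta.$$

By homogeneity, it suffices to prove the following claim. Fix any $\theta$ and any density $q$. Write $s=\log r+\theta+T$, and put

$$D(s)=\int\mathsf G_rq\cdot a_r\cdot\mathbf 1[|\bar v-\theta|\le T]\,dz.$$

The claim is that $\int D(s)\,ds\le\mu(L)+o(L)$.

*Step 3: two bounds on $D$.* Where the indicator is nonzero, we have $s-2T\le\lambda\le s$. By Step 1, $D(s)=0$ for $s>L':=L+3T$. With $\psi=q/U$, define

$$\nu(s)=\omega r^{-\gamma}\sum_i\int\mathsf G_r\psi(z)\,\varphi(u_i)\,dz.$$

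By (B.2) and (B.3), there is a function $E\ge0$ such that

$$D(s)\le Z(s_+)\,\nu(s)+E(s),\qquad\int E\le C,\qquad\int\nu\le1+o(1). \tag{B.4}$$

For the second bound, let $r'\ge e^Tr$ correspond to $s'$. Then

$$\mathsf G_{r'}\psi=\mathsf G_{\sqrt{r'^2-r^2}}(\mathsf G_r\psi)\le\varphi_{r'^2-r^2}*\mathsf G_r\psi.$$

Also $\varphi_{2r'^2-r^2}\le(1+o(1))\varphi_{2r'^2}$ pointwise. Hence

$$\nu(s')\le(1+o(1))\sum_i\int\mathsf G_r\psi(z)\;\omega\,r'^{\,\delta}\,\varphi_{2r'^2}(z-y_i)\,dz.$$

For every $y\in\mathbb R^d$,

$$\int_{e^Tr}^\infty\omega\,r'^{\,\delta}\varphi_{2r'^2}(y)\frac{dr'}{r'}\le\min\big\{\kappa(\omega\varphi)|y|^{-\gamma},\ C(e^Tr)^{-\gamma}\big\}\le(1+o(1))\,(|y|^2+dr^2)^{-\gamma/2}.$$

For the last inequality, use the first term of the minimum when $|y|\ge e^{T/2}r$, and the second otherwise. The lower bound on $\mathsf G_rf_i$ now gives

$$\int_{s+T}^\infty\nu\le(1+o(1))\sum_i\int\mathsf G_r\psi\cdot\mathsf G_rf_i=(1+o(1))\int\mathsf G_rq\cdot(1-a_r).$$

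Since $\int\mathsf G_rq\le1$, we conclude that

$$D(s)\le1+o(1)-\int_{s+T}^\infty\nu. \tag{B.5}$$

*Step 4: combining the bounds.* Differentiation gives $\mu'=e^{-\delta s}(s-\mu)/Z\ge0$. Integration by parts gives $(1-e^{-\delta s})\mu=Z-se^{-\delta s}$. Together these yield

$$\mu'=1-\mu/Z\in[0,1].$$

On $[0,L']$, add $1-\mu'$ times (B.4) to $\mu'$ times (B.5). For $s<0$, use (B.4) alone. Integrating,

$$\int D\le C+(1+o(1))\,\mu(L')+\int_0^{L'}\mu\nu-\int_0^{L'}\mu'(s)\int_{s+T}^\infty\nu(s')\,ds'\,ds.$$

By Fubini's theorem, the double integral is at least

$$\int_0^{L'}\mu\big((s'-T)_+\big)\,\nu(s')\,ds'\ge\int_0^{L'}\mu\nu-T\int\nu.$$

Therefore $\int D\le(1+o(1))\mu(L')+O(T)=\mu(L)+o(L)$. ∎

### Proof of Lemma 11

Here $d\ge3$. Fix a query, and work away from its points. Put

$$v_i=\frac{x-y_i}{|x-y_i|^2},\qquad\bar v=\sum_ip_iv_i,\qquad J=\sum_ip_i|v_i|^2-|\bar v|^2.$$

Differentiation gives

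$$\frac{\nabla U}U=-\gamma\bar v,\qquad\frac{\Delta U}U=-\gamma(d-2-\gamma)\sum_ip_i|v_i|^2,\qquad\sum_i|\nabla\sqrt{p_i}|^2=\frac{\gamma^2}4J.$$

For $H=U^{(d-2)/\gamma}$, the chain rule then yields the identity

$$-\frac{\Delta H}H=(d-2)(d-2-\gamma)\,J.$$

Let $\phi$ be smooth, with compact support avoiding the $y_i$. Integration by parts gives

$$0\le\int|\nabla\phi-\phi\nabla\log H|^2=\int|\nabla\phi|^2-(d-2)(d-2-\gamma)\int J\phi^2.$$

Since $\sum_i\sqrt{p_i}\,\nabla\sqrt{p_i}=0$, it follows that

$$\sum_i\int|\nabla(\phi\sqrt{p_i})|^2=\int|\nabla\phi|^2+\frac{\gamma^2}4\int J\phi^2\le e^{2\Lambda(d-2,\gamma)}\int|\nabla\phi|^2.$$

Such functions $\phi$ are dense in the Sobolev space $H^1(\mathbb R^d)$, because $d\ge3$. So multiplication by $\sqrt{p_i}$ preserves $H^1$, and the inequality holds on all of $H^1$.

Take a prior $\phi_0^2$, with $\phi_0\ge0$ smooth and supported in $\Omega$. Fix the seed, and define $q_\tau$ as in the proof of Lemma 8. By induction,

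$$\sum_{|\tau|=m}\int|\nabla\sqrt{q_\tau}|^2\le e^{2m\Lambda(d-2,\gamma)}\int|\nabla\phi_0|^2.$$

Hardy's inequality states that, for all $\phi\in H^1(\mathbb R^d)$ and $y\in\mathbb R^d$,

$$\int\frac{\phi(x)^2}{|x-y|^2}\,dx\le\frac4{(d-2)^2}\int|\nabla\phi|^2.$$

Apply it to each $\sqrt{q_\tau}$, with $y$ the output after $\tau$. Then sum over $\tau$ and average over the seed. ∎

## Appendix C. Proof of Corollary 12

Scale the grid so that its points are the centers of the cells of side $h=n^{-1/d}$ that tile $\Omega$. Let $m$ be twice the expected number of queries, rounded up. The target appears within $m$ queries with probability at least $\frac12$. We may assume $m\le\log n$.

Let $x$ be uniform in $\Omega$, and let $\bar x$ be the center of its cell. Couple the runs of the algorithm with targets $x$ and $\bar x$ until an item within $h\log^2n$ of $\bar x$ is displayed. Before that time, the distances from $x$ and from $\bar x$ to each displayed item agree up to a factor $1+O(\log^{-2}n)$. So the two answer distributions differ by $O(\log^{-2}n)$ in total variation, regardless of $k$. The coupling therefore fails within $m$ queries with probability $o(1)$.

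Hence, for large $n$, with probability at least $\frac13$ the point $x$ is within $2h\log^2n$ of one of the at most $mk$ displayed items. The standard Gaussian density is bounded below on $\Omega$. Under the Gaussian prior, the same event thus has probability at least some $\alpha=\alpha(d)>0$.

By Lemma 9, every query has gain at most some $g=g(d,\gamma)<\infty$. Lemma 8, with $\eta=\alpha/2$ and $M=mk$, gives

$$mg\ge\frac\alpha{2d}\log\frac nk-O(\log\log n)=\Omega(\log n).\qquad∎$$
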